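\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Stability Analysis of Forwards-Backwards\\ Reduced-Rank VAR Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduced-rank vector autoregression (VAR) fitted by least squares can be unstable. Rong and Solo addressed this with a closed-form forwards-backwards estimator, whose stability they derived from a backwards model and two Lyapunov equations. Here we replace that argument with one identity, which writes $1-|\lambda|^2$ as a sum of two squares for every non-zero fitted pole $\lambda$. It shows that, when the sample covariance is non-singular, the estimator is stable unless the record both contains an exactly undamped mode and ends at plus or minus its starting point. This exception cannot be removed, but it has probability zero for independent noise without atoms. We also give a short proof that, for a stable VAR of known rank driven by iid noise with non-singular covariance and finite fourth moments, the estimator is consistent and has the same normal limit as reduced-rank least squares.
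\end{abstract}

\section{Introduction}
A lag-one vector autoregression (VAR(1)) in $n$ variables has $n^2$ transition parameters. A rank constraint is a standard way to cut this number, and the resulting least squares problem has an explicit solution \cite{Izen75}\cite{Rein98}. But the fitted model can be unstable even when the true one is stable.

Several methods enforce stability when the rank is free. Mari et al.\ \cite{Mari00} use semidefinite programming. Van Gestel et al.\ \cite{VanG01} use regularization. Jongeneel et al.\ \cite{Jong23} project the least squares estimate onto the stable matrices. An older approach, due to Burg \cite{Burg75}, adds the backwards prediction error to the criterion. Nuttall \cite{Nutt76} and Strand \cite{Stra77} extended this forwards-backwards (FB) method to vector series, and Rong and Solo \cite{Rong23} applied it to state space models.

Rong and Solo \cite{Rong24} then treated the reduced-rank case. Their main result \cite[Theorem 4B]{Rong24} gives the minimizer of a suitably weighted FB criterion in closed form and asserts that it is stable. Their proof splits a discrete-time Lyapunov residual into two matrices. One of these is shown to solve a continuous-time Lyapunov equation. The forcing term of that equation is bounded below by a backwards least squares covariance, whose positivity is in turn argued from a rank theorem for the backwards model and a probability limit. We know of no other proof of the reduced-rank result.

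In this paper we prove stability by expanding two squares at an eigenvector of the estimator; see (\ref{key}). No Lyapunov equation, full-rank stability theorem or probabilistic argument is needed. The idea of testing one pole at a time, and exhibiting $1-|\lambda|^2$ as a mean square, appears in the proof by Vaidyanathan et al.\ \cite{Vaid97} that the scalar prediction polynomial is minimum phase. Normalizing by covariance square roots is also classical; see Morf et al.\ \cite{Morf78}. Our contribution is the identity for the reduced-rank FB estimator, together with its equality case.

Some condition on the data is unavoidable, although none is displayed in \cite[Theorem 4B]{Rong24}: with discrete noise the estimator can have a pole at $1$. Our condition is weaker than the one used in the proof in \cite{Rong24}, and it is necessary whenever the leading eigenspace that defines the estimator is unique.

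Section 2 sets out the criterion and the estimator. We then give:
\begin{enumerate}
\item[(i)] in Section 3, the main theorem, its proof and its sharpness,
\item[(ii)] in Section 4, a short derivation of the asymptotic results of \cite{Rong24}.
\end{enumerate}
Section 5 concludes, and the appendix proves the sharpness statement.

Notation is as follows. $A'$ is the transpose, $A^H$ the conjugate transpose, $\rho(A)$ the spectral radius and $\Vert A\Vert$ the Frobenius (for vectors, Euclidean) norm. $A$ is stable if $\rho(A)<1$. We write $A>0$ for positive definiteness, $\xrightarrow{p}$ for convergence in probability, $\Rightarrow$ for convergence in distribution, and w.p.1 for with probability 1. Projectors are real and orthogonal.

\section{VAR(1) and the Forwards-Backwards Criterion}
The VAR(1) model is
\begin{align}\label{var}
y_t=Fy_{t-1}+w_t,\quad t=1,\dots,T,
\end{align}
with $y_t\in\mathbb R^n$, a stable matrix $F$ and a noise sequence $w_t$. The main theorem does not use this model and holds for any real record $y_0,\dots,y_T$.

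Put $Y_0=[y_0\ \cdots\ y_{T-1}]$, $Y_1=[y_1\ \cdots\ y_T]$ and
\begin{align*}
S_{ij}=\tfrac1TY_iY_j',\qquad \bar S=\tfrac12(S_{00}+S_{11}).
\end{align*}
Since $Y_0$ and $Y_1$ share all but one column,
\begin{align}\label{ends}
S_{11}-S_{00}=\tfrac1T(y_Ty_T'-y_0y_0').
\end{align}
The definitions below need $S_{11}>0$, which also gives $\bar S>0$.

A candidate transition matrix $K$ has backwards counterpart $K_b=S_{11}K'S_{11}^{-1}$. The FB criterion of \cite{Rong24}, written there as $J(K;S_{11})$, is
\begin{align*}
J(K)=\tfrac1T\Vert S_{11}^{-\frac12}(Y_1-KY_0)\Vert^2+\tfrac1T\Vert S_{11}^{-\frac12}(Y_0-K_bY_1)\Vert^2 .
\end{align*}
Define
\begin{align*}
\hat F_{11}=S_{10}\bar S^{-1},\qquad
\hat R=S_{11}^{-\frac12}S_{10}\bar S^{-1}S_{01}S_{11}^{-\frac12}.
\end{align*}
Let $\hat v_1,\dots,\hat v_n$ be real orthonormal eigenvectors of $\hat R$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$. For $1\le m\le n$, the estimator of \cite{Rong24} is
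\begin{align}\label{est}
\hat F_R=S_{11}^{\frac12}\hat NS_{11}^{-\frac12}\hat F_{11},\qquad
\hat N=\sum_{k=1}^m\hat v_k\hat v_k'.
\end{align}
If eigenvalues are tied, any choice of eigenvectors is allowed.

\section{Stability of the Reduced Rank Estimator}
We call a record \emph{exceptional} if both of the following hold.
\begin{enumerate}
\item[(E1)] It has an undamped mode: $Y_0'a=\lambda Y_1'a$ for some non-zero $a\in\mathbb C^n$ and some $\lambda\in\mathbb C$ with $|\lambda|=1$.
\item[(E2)] $y_T=\pm y_0$.
\end{enumerate}

{\bf Theorem 3A. Optimality and Stability.} Let $S_{11}>0$ and $1\le m\le n$.
\begin{enumerate}
\item[(i)] The minimizers of $J(K)$ over $\rank(K)\le m$ are exactly the matrices $\hat F_R$ in (\ref{est}).
\item[(ii)] $\rho(\hat F_R)\le1$, and $\hat F_R$ is stable unless the record is exceptional.
\end{enumerate}

{\it Proof}. Replace $y_t$ by $S_{11}^{-\frac12}y_t$ and $K$ by $S_{11}^{-\frac12}KS_{11}^{\frac12}$. This preserves $J$, $\hat R$, (E1) and (E2), and it changes $\hat F_R$ by the same similarity as $K$. So we may assume
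\begin{align*}
S_{11}=I,\qquad K_b=K',\qquad \hat F_R=\hat NS_{10}\bar S^{-1}.
\end{align*}

(i) Put $G=S_{10}\bar S^{-\frac12}$, so that $GG'=\hat R$. With constants $c,c_1$ not depending on $K$,
\begin{align*}
J(K)=c-4\trace(S_{10}K')+2\trace(K\bar SK')=c_1+2\Vert G-K\bar S^{\frac12}\Vert^2 .
\end{align*}
If $\rank(K)\le m$, take a rank $m$ projector $N$ with $NK=K$. By Pythagoras,
\begin{align*}
\Vert G-K\bar S^{\frac12}\Vert^2=\trace(\hat R)-\sum_{k=1}^n\hat\lambda_k\Vert N\hat v_k\Vert^2+\Vert NG-K\bar S^{\frac12}\Vert^2 .
\end{align*}
The last term vanishes iff $K=N\hat F_{11}$. The weights $\Vert N\hat v_k\Vert^2$ lie in $[0,1]$ and add up to $m$. So the sum is largest iff the weight is $1$ whenever $\hat\lambda_k>\hat\lambda_m$ and $0$ whenever $\hat\lambda_k<\hat\lambda_m$. This says that $N$ is one of the allowed choices of $\hat N$.

(ii) Let $\hat F_Ra=\lambda a$ with $\lambda\ne0$, $a\in\mathbb C^n$ and $\Vert a\Vert=1$, and put $b=\bar S^{-1}a$. Then $\hat NS_{10}b=\lambda a$, so $\hat Na=a$ and hence $a^HS_{10}b=\lambda$. Therefore
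\begin{align*}
\tfrac1T\Vert Y_0'b-\lambda Y_1'a\Vert^2&=b^HS_{00}b-|\lambda|^2,\\
\Vert b-a\Vert^2&=b^Hb-2\,\mathrm{Re}(b^Ha)+1 .
\end{align*}
Add these and use $(S_{00}+I)b=2a$ to get
\begin{align}\label{key}
\boxed{\,1-|\lambda|^2=\Vert b-a\Vert^2+\tfrac1T\Vert Y_0'b-\lambda Y_1'a\Vert^2 .}
\end{align}
Thus $|\lambda|\le1$.

If $|\lambda|=1$, both squares vanish. So $b=a$ and $Y_0'a=\lambda Y_1'a$, which is (E1). The numbers $|y_t'a|$, $0\le t\le T$, are then all equal, and they are non-zero because $S_{11}>0$. Also $b=a$ means $S_{00}a=S_{11}a$, so (\ref{ends}) gives $y_T(y_T'a)=y_0(y_0'a)$. As $y_0$ and $y_T$ are real, (E2) follows.
\hfill$\square$

{\it Remarks}.
\begin{enumerate}
\item[(a)] In part (i) the square is completed as in \cite{Rong24}. The rest of (i) is the standard argument for the Eckart--Young theorem \cite{Ecka36}, written out so that the proof is self-contained. The simplification is in part (ii).

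\item[(b)] The constraint in \cite{Rong24} is $\rank(K)=m$. Matrices of rank $m$ are dense among those of rank at most $m$, so the two problems have the same infimum. Also $\rank(\hat F_R)=\rank(\hat N\hat R\hat N)=\min\{m,\rank(S_{10})\}$. Hence (\ref{est}) gives exactly the solutions of the rank $m$ problem if $\rank(S_{10})\ge m$, and otherwise that problem has no solution.

\item[(c)] The proof in \cite{Rong24} obtains stability from $\hat Q_{b,LS}=S_{00}-S_{01}S_{11}^{-1}S_{10}>0$. Under (E1) we have $S_{10}a=\lambda S_{11}a$ and $S_{00}a=\lambda S_{01}a$, so $\hat Q_{b,LS}\,a=0$. Thus Theorem 3A covers every record covered by that proof. It covers more, since $\hat Q_{b,LS}>0$ requires the $2n$ rows of $Y_0$ and $Y_1$ to be independent, and so fails whenever $T<2n$.

\item[(d)] Part (ii) uses only that $\hat N$ is a projector. The full-rank estimator $\hat F_{11}$ is the special case $\hat N=I$.
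\end{enumerate}

Condition (E2) makes the probability one statement immediate.

{\bf Corollary 3B}. In (\ref{var}), let each $w_t$ be independent of $(y_0,\dots,y_{t-1})$.
\begin{enumerate}
\item[(i)] If the law of $w_T$ has no atoms, then w.p.1, $\hat F_R$ is stable whenever $S_{11}>0$.
\item[(ii)] If each $w_t$ has a density and $T\ge n$, then w.p.1, $S_{11}>0$ and $\hat F_R$ is stable.
\end{enumerate}

{\it Proof}. (i) Given $y_0,\dots,y_{T-1}$, at most two values of $w_T$ produce (E2). (ii) For $t\le n$, the span of $y_1,\dots,y_{t-1}$ is a proper subspace, which $y_t$ avoids w.p.1. So $Y_1$ has rank $n$ w.p.1, and (i) applies.
\hfill$\square$

Next we show that the exception in Theorem 3A is the right one.

{\bf Theorem 3C. Sharpness.} Let $S_{11}>0$, and suppose that $m=n$ or $\hat\lambda_m>\hat\lambda_{m+1}$. If the record is exceptional then $\rho(\hat F_R)=1$.

{\it Proof}. This is given in the appendix.

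{\it Remark}.
\begin{enumerate}
\item[(e)] Exceptional records can have positive probability. Take $n=2$, $m=1$, $T=4$, $F=\diag(\frac12,0)$, $y_0=(2,1)'$, and $w_t$ iid uniform on $\{-1,1\}^2$. With probability $4^{-4}$,
\begin{align*}
[y_0\ \cdots\ y_4]=\begin{bmatrix}2&2&2&2&2\\1&1&-1&-1&1\end{bmatrix}.
\end{align*}
Then $S_{00}=S_{11}=\diag(4,1)$, $S_{10}=\diag(4,0)$ and $\hat R=\hat F_R=\diag(1,0)$. This model satisfies the assumptions of \cite{Rong24}. So the step there which asserts $\hat Q_{b,LS}>0$ w.p.1 needs a further hypothesis, and so does stability w.p.1. Corollary 3B supplies one for the latter.
\end{enumerate}

\section{Large Sample Analysis}
We now recover \cite[Theorem 5E]{Rong24}. As in that paper, we use (\ref{ends}) to compare $\hat F_R$ with the reduced-rank least squares estimator $\hat F_{RLS}$ \cite{Rein98}. The latter is defined by (\ref{est}) with $\bar S$ replaced by $S_{00}$ in both $\hat F_{11}$ and $\hat R$. We treat the two estimators as values of one smooth function, so individual eigenvectors need not be tracked and eigenvalues need not be distinct.

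{\bf Assumption A1}. The $w_t$ are iid and independent of $y_0$, with zero mean, covariance $Q>0$ and finite fourth moments.

{\bf Assumption A2}. $F$ is stable and has rank $m$.

Let $\Pi=\sum_{k\ge0}F^kQ(F')^k>0$ and $\hat F_{LS}=S_{10}S_{00}^{-1}$. We use the textbook limits for unconstrained least squares \cite[Chapter 11]{Ham94}: under A1, with $F$ stable,
\begin{align}\label{ls}
S_{00}\xrightarrow{p}\Pi,\qquad \sqrt T\vect(\hat F_{LS}'-F')\Rightarrow \mathcal N(0,Q\otimes\Pi^{-1}).
\end{align}
A non-stationary start does not affect these limits. It adds a geometrically decaying term to $y_t$, and so changes each $S_{ij}$ by $O_p(1/T)$.

{\bf Theorem 4A}. Under A1 and A2:
\begin{enumerate}
\item[(i)] $\hat F_R\xrightarrow{p}F$, so $\hat F_R$ is stable with probability tending to $1$.
\item[(ii)] $\hat F_R-\hat F_{RLS}=O_p(1/T)$.
\item[(iii)] $\sqrt T\vect(\hat F_R'-F')$ and $\sqrt T\vect(\hat F_{RLS}'-F')$ converge in distribution to the same zero-mean normal law.
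\end{enumerate}

{\it Proof}. For symmetric $R$, let $N(R)$ project onto $m$ leading eigenvectors. For $S,P>0$ define
\begin{align*}
\Psi(K,S,P)=P^{\frac12}N\big(P^{-\frac12}KSK'P^{-\frac12}\big)P^{-\frac12}K .
\end{align*}
Then
\begin{align*}
\hat F_R=\Psi(\hat F_{11},\bar S,S_{11}),\quad
\hat F_{RLS}=\Psi(\hat F_{LS},S_{00},S_{11}),\quad
F=\Psi(F,S,P).
\end{align*}
The last equality holds for all $S,P>0$, because for $K=F$ the projector is onto the range of $P^{-\frac12}F$.

At $(F,\Pi,\Pi)$ the argument of $N$ has $m$ positive eigenvalues, and any others are zero. Fix a circle enclosing the positive eigenvalues, with $0$ outside it. For nearby $R$ we have $N(R)=\frac1{2\pi\jmath}\oint(zI-R)^{-1}dz$ on this circle. So $\Psi$ is continuously differentiable near $(F,\Pi,\Pi)$.

Since $F$ is stable, $y_T=O_p(1)$. By (\ref{ends}) and (\ref{ls}), the differences $S_{11}-S_{00}$, $\bar S-S_{00}$ and $\hat F_{11}-\hat F_{LS}=\hat F_{LS}(S_{00}-\bar S)\bar S^{-1}$ are all $O_p(1/T)$. So the two triples that give $\hat F_R$ and $\hat F_{RLS}$ converge in probability to $(F,\Pi,\Pi)$ and differ by $O_p(1/T)$. This proves (i) and (ii).

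Let $D$ be the derivative of $\Psi$ in its first argument at $(F,\Pi,\Pi)$. Then
\begin{align*}
\hat F_{RLS}-F&=\Psi(\hat F_{LS},S_{00},S_{11})-\Psi(F,S_{00},S_{11})\\
&=D(\hat F_{LS}-F)+o_p(T^{-\frac12}),
\end{align*}
and (iii) follows from (\ref{ls}) and (ii).
\hfill$\square$

{\it Remark}.
\begin{enumerate}
\item[(f)] Part (iii) is asymptotic efficiency in the sense of \cite{Rong24}. Part (ii) sharpens the rate $o_p(T^{-\frac12})$ stated there.
\end{enumerate}

\section{Conclusions}
We have derived the stability of the Rong--Solo estimator from the single identity (\ref{key}). When $S_{11}>0$, no fitted pole lies outside the unit circle, and a pole on the circle requires both an undamped mode and $y_T=\pm y_0$. For independent noise with a density this gives stability w.p.1 as soon as $T\ge n$. Under A1 and A2, consistency and efficiency follow from the smoothness of one projector.

\section{Appendix: Proof of Sharpness}
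{\bf Proof of Theorem 3C.}\\
As before, assume $S_{11}=I$. By (E2) and (\ref{ends}), $S_{00}=\bar S=I$. So $\hat F_R=\hat NS_{10}$ and $\hat R=S_{10}S_{01}$. Both $Y_0/\sqrt T$ and $Y_1/\sqrt T$ have orthonormal rows, so the singular values of $S_{10}$ are at most $1$, and $\hat\lambda_1\le1$.

Multiplying (E1) by $Y_1/T$ and by $Y_0/T$ gives $S_{10}a=\lambda a$ and $a=\lambda S_{01}a$. Hence $\hat Ra=a$. For $k>m$ we have $\hat\lambda_k<\hat\lambda_m\le1$, so $a$ is orthogonal to $\hat v_k$. Thus $\hat Na=a$ and $\hat F_Ra=\lambda a$ with $|\lambda|=1$. Together with Theorem 3A(ii), this gives $\rho(\hat F_R)=1$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Burg75}
JP. Burg.
\newblock {\em Maximum Entropy Spectral Analysis}.
\newblock PhD thesis, Stanford University, 1975.

\bibitem{Ecka36}
C.~Eckart \& G.~Young.
\newblock The approximation of one matrix by another of lower rank.
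\newblock {\em Psychometrika}, 1(3):211--218, 1936.

\bibitem{Ham94}
JD. Hamilton.
\newblock {\em Time Series Analysis}.
\newblock Princeton Univ. Press, 1994.

\bibitem{Izen75}
AJ. Izenman.
\newblock Reduced-rank regression for the multivariate linear model.
\newblock {\em Jl. Multivariate Analysis}, 5(2):248--264, 1975.

\bibitem{Jong23}
W.~Jongeneel, T.~Sutter, \& D.~Kuhn.
\newblock Efficient learning of a linear dynamical system with stability guarantees.
\newblock {\em IEEE Trans. Autom. Contr.}, 68(5):2790--2804, 2023.

\bibitem{Mari00}
J.~Mari, P.~Stoica, \& T.~McKelvey.
\newblock Vector ARMA estimation: a reliable subspace approach.
\newblock {\em IEEE Trans. Sig. Proc.}, 48(7):2092--2104, 2000.

\bibitem{Morf78}
M.~Morf, A.~Vieira, \& T.~Kailath.
\newblock Covariance characterization by partial autocorrelation matrices.
\newblock {\em Ann. Statist.}, 6(3):643--648, 1978.

\bibitem{Nutt76}
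AH. Nuttall.
\newblock Multivariate linear predictive spectral analysis employing weighted forward and backward averaging: A generalization of Burg's algorithm.
\newblock Report, Naval Underwater Systems Center, New London, CT, 1976.

\bibitem{Rein98}
GC. Reinsel \& RP. Velu.
\newblock {\em Multivariate Reduced-Rank Regression: Theory and Applications}.
\newblock Springer, 1998.

\bibitem{Rong23}
X.~Rong \& V.~Solo.
\newblock State space subspace noise modeling with guaranteed stability.
\newblock In {\em Proc. IEEE CDC}, pages 4203--8208, 2023.

\bibitem{Rong24}
X.~Rong \& V.~Solo.
\newblock Stable reduced-rank VAR identification.
\newblock arXiv:2403.00237, 2024. Accepted to {\em Automatica}.

\bibitem{Stra77}
O.~Strand.
\newblock Multichannel complex maximum entropy (autoregressive) spectral analysis.
\newblock {\em IEEE Trans. Autom. Contr.}, 22(4):634--640, 1977.

\bibitem{Vaid97}
PP. Vaidyanathan, J.~Tuqan, \& A.~Kirac.
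\newblock On the minimum phase property of prediction-error polynomials.
\newblock {\em IEEE Signal Processing Letters}, 4(5), 1997.

\bibitem{VanG01}
T.~Van~Gestel, JAK. Suykens, P.~Van~Dooren, \& B.~De~Moor.
\newblock Identification of stable models in subspace identification by using regularization.
\newblock {\em IEEE Trans. Autom. Contr.}, 46:1416--1420, 2001.

\end{thebibliography}
\end{document}
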